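# Convergence rates without bounded level sets or Jacobian regularity for a nonmonotone Barzilai–Borwein smoothing Newton method on a class of monotone weighted complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu and Liu proved that their nonmonotone Barzilai–Borwein smoothing Newton method for weighted complementarity problems (WCPs) converges globally when the initial level set is bounded. Their only rate requires a nonsingular generalized Jacobian. We analyze the same algorithm without either hypothesis. We assume that the equation block is affine and monotone, up to a smooth strongly monotone term composed with linear maps. We also assume that one iterate satisfies the linear equations of this block, as happens after any full step. Feasibility then implies that the residual tends to zero. For the natural-residual smoothing ($\tau=0$), solvability implies Q-linear decay with asymptotic ratio at most $1-c/\sqrt{n+2\|w\|_1}$, where $c$ depends only on the algorithmic parameters. For $\tau=0$ and an Armijo constant above explicit thresholds, the whole sequence converges without uniqueness, and it converges R-quadratically when the solution is unique. An example shows that, for a smaller Armijo constant, convergence to a unique solution can be merely linear.

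**Keywords:** weighted complementarity problem; smoothing Newton method; nonmonotone line search; error bound; linear convergence

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

Weighted complementarity problems were introduced by Potra [1] to model equilibria in which products of paired variables take prescribed values. Given $w\in\mathbb R^n_+$ and a continuously differentiable $F:\mathbb R^{2n+m}\to\mathbb R^{n+m}$, the problem is
$$x\ge0,\quad s\ge0,\quad F(x,s,y)=0,\quad x\circ s=w. \tag{1.1}$$

Wu and Liu [2] proposed a nonmonotone Barzilai–Borwein smoothing Newton method (NBB) for (1.1), in the framework of Qi, Sun and Zhou [3]. Under a rank–monotonicity condition, their main result [2, Theorem 4.2] shows that the residual tends to zero if the initial level set is bounded. They obtain convergence of the whole sequence under uniqueness, and a quadratic rate under generalized-Jacobian nonsingularity.

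Related results also need more than solvability. Tang and Zhang [4] proved convergence and fast local rates for WCPs under additional assumptions weaker than nonsingularity. Tang and Zhou [5] assumed a local error bound together with uniformly bounded inverse Newton matrices. For $w=0$, Sun [6] and Huang, Qi and Sun [7] obtained bounded iterates for modified methods, but their rates require nonsingularity or strict complementarity.

Other algorithms avoid some of these assumptions. Dan, Yamashita and Fukushima [8] combined proximal steps with index identification to treat degenerate, nonisolated solutions when $w=0$. Interior-point methods [1] and smoothing path-following methods [9, 10] obtain linear rates or polynomial complexity under strict feasibility, by staying close to a central path.

NBB uses no regularization, index identification or path neighborhood. We know of no published rate for a smoothing Newton method of this kind under solvability alone. Table 1 compares our results with [2].

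**Table 1.** Additional hypotheses. The middle column assumes the rank–monotonicity condition of [2]. The last column assumes Assumptions 3.1 and 3.2 below, which are more restrictive.

| Conclusion | Wu and Liu [2] | This paper |
|---|---|---|
| Residual tends to zero | Bounded level set | Feasibility |
| Linear rate | Only through the quadratic rate | Solvability, $\tau=0$ |
| Whole sequence converges | Bounded level set and uniqueness | Solvability, $\tau=0$, large Armijo constant |
| Second-order rate | Regular accumulation point (Q-quadratic) | Unique solution, $\tau=0$, large Armijo constant (R-quadratic) |

Under Assumptions 3.1 and 3.2, the contributions are as follows.

- We replace level-set boundedness by feasibility, and prove that solvability implies an error bound (Theorem 4.1 and Lemma 4.1).
- For $\tau=0$, the value used in the main experiments of [2], we prove a linear rate on every solvable problem. The bound on the asymptotic ratio does not depend on $F$ (Theorem 4.2). Solutions may be degenerate and may form an unbounded set.
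- For $\tau=0$, we show that an admissible choice of the Armijo constant gives the last two rows of Table 1 (Theorems 4.3 and 4.4). Without such a choice, superlinear convergence can fail (Example 5.1).

Assumption 3.1 includes every affine problem covered by [2], and in particular every model for which [2] verifies its level-set hypothesis.

Several ingredients have precedents. Burke and Xu [9] exploited concavity of the smoothing function. Xu and Burke [11] related smoothing directions to rescaled interior-point directions, whose basic estimate goes back to [12]. The composite structure and the approach to the error bound follow Luo and Tseng [13]. The logarithmic potential in Theorem 4.3 is familiar from reweighted least-norm iterations such as FOCUSS [14].

Section 2 collects preliminaries, and Section 3 recalls the algorithm. Section 4 contains the convergence analysis, Section 5 gives counterexamples, and Section 6 concludes.

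## 2. Preliminaries

Norms are Euclidean unless indicated. Products, quotients and roots of vectors are componentwise, and $\mathbf 1$ is the all-ones vector. We write $\xi=(x,s,y)$ and $\xi_I=(x_I,s_I)$, and denote the blocks of $d\in\mathbb R^{2n+m}$ by $d_x,d_s,d_y$. Put
$$W=\{i:w_i>0\},\qquad N=\{i:w_i=0\},\qquad \Lambda=\sqrt{n+2\|w\|_1}\ge1.$$
The solution set of (1.1) is $\mathcal S$. The problem is *feasible* if $F(\xi)=0$ for some $\xi$ with $x,s\ge0$. The letters $K,c$ denote positive constants that are independent of the iteration index and may change between formulas.

If the residual of a fixed system of linear equations tends to zero along a sequence, then the system is consistent. The distance to its solution set is then at most a constant times the residual. We also use the following extension.

**Lemma 2.1** (Robinson [15]). *Let the graph of a set-valued map $\Psi$ be a finite union of convex polyhedra. There is $K$ such that, for all sufficiently small $q$, every point of $\Psi(q)$ is within distance $K\|q\|$ of $\Psi(0)$.*

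**Lemma 2.2.** *Let $g:\mathbb R^\nu\to\mathbb R^\nu$ be continuous and monotone. For each $\bar v$ and $R>0$ there is $K_R$ such that, for all $v$,*
$$R\|g(v)-g(\bar v)\|\le\langle g(v)-g(\bar v),v-\bar v\rangle+K_R(1+\|v-\bar v\|).$$

*Proof.* Expand $\langle g(v)-g(\bar v+q),v-\bar v-q\rangle\ge0$, where $q$ has length $R$ and the direction of $g(v)-g(\bar v)$. □

## 3. The NBB algorithm and its well-definedness

### 3.1. Smoothing reformulation of the WCP

Fix $\tau\in[0,2)$ and put $\kappa=2-\tau$. For $z=(\mu,\xi)$ with $\mu\ge0$, define
$$\zeta_i(\mu)=\frac{\sqrt{2\kappa w_i+2\mu^2}}{1+\mu},\qquad \varrho=\sqrt{(x-s)^2+2\tau\,x\circ s+\zeta^2},\qquad \psi=x+s-\varrho.$$
The smoothing map and merit function of [2] are
$$H(z)=\big(\mu,\ F(\xi),\ (1+\mu)\psi(z)\big),\qquad M(z)=\tfrac12\|H(z)\|^2.$$
The zeros of $H$ are the points $(0,\xi)$ with $\xi\in\mathcal S$.

**Assumption 3.1.** There are matrices $A,G,E$, a vector $a$ and a map $g:\mathbb R^\nu\to\mathbb R^\nu$, with $\nu\ge0$, such that
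$$F(\xi)=A\xi-a+G\,g(E\xi).$$
The map $g$ is strongly monotone and has a locally Lipschitz derivative. Moreover, $\operatorname{rank}F'_y=m$ everywhere, and
$$A\Delta\xi+G\Delta p=0\quad\Longrightarrow\quad\langle\Delta x,\Delta s\rangle\ge\langle\Delta p,E\Delta\xi\rangle. \tag{3.1}$$

Taking $\Delta p=g'(E\xi)E\Delta\xi$ shows that $F'(\xi)\Delta\xi=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$. Thus the rank–monotonicity condition of [2] holds. For affine $F$, that condition is exactly Assumption 3.1 with $\nu=0$.

**Example 3.1.** Let $F=(Lx-l,\ \nabla f(x)-s-L^\top y)$, where $L$ has full row rank. Suppose $f(x)=f_0(x)+f_1(Tx)$, with $f_0$ convex quadratic and $f_1$ strongly convex with locally Lipschitz Hessian. Then Assumption 3.1 holds with $g=\nabla f_1$, $E\xi=Tx$ and $Gp=(0,T^\top p)$. The matrix $T$ is arbitrary.

**Lemma 3.1.** *Under Assumption 3.1, the map $\xi\mapsto(A\xi,E\xi,x,s)$ is injective. If $Ad=0$, $Ed=0$ and $\langle d_x,d_s\rangle=0$, then*
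$$\langle d_x,\Delta s\rangle+\langle d_s,\Delta x\rangle=0\quad\text{whenever }A\Delta\xi\in\operatorname{range}G.$$

*Proof.* A vector $d$ in the kernel satisfies $F'_yd_y=0$, so it vanishes. For the second claim, apply (3.1) to $(\Delta\xi+td,\Delta p)$ for all real $t$. □

### 3.2. The algorithm

**Algorithm 3.1** (NBB [2]). Choose $z^0$ with $\mu_0>0$, safeguards $0<p_{\min}\le p_{\max}$, and $\lambda,\gamma,\sigma\in(0,1)$ such that
$$\gamma\le\mu_0,\qquad \bar\sigma:=\sigma(2-\sqrt2\gamma)<1.$$
Set $C_0=M(z^0)$ and $\alpha_{-1}=1$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Put $\beta_k=\gamma\min\{1,C_k\}$ and solve $H'(z^k)\Delta z^k=-H(z^k)+(\beta_k,0,\dots,0)$.

**Step 2.** Let $p_k$ be the projection onto $[p_{\min},p_{\max}]$ of
$$\frac{\langle z^k-z^{k-1},H(z^k)-H(z^{k-1})\rangle}{\|H(z^k)-H(z^{k-1})\|^2},$$
or $p_{\max}$ if this quotient is undefined or nonpositive. Put $\rho_k=\max\{\min\{1,p_k\},\min\{p_{\max},\alpha_{k-1}\}\}$, and replace it by $\lambda$ if it equals $1$.

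**Step 3.** Let $\alpha_k$ be the first of $1,\rho_k,\rho_k\lambda,\rho_k\lambda^2,\dots$ that satisfies
$$M(z^k+\alpha\Delta z^k)\le(1-\bar\sigma\alpha)C_k. \tag{3.2}$$

**Step 4.** Set $z^{k+1}=z^k+\alpha_k\Delta z^k$ and $C_{k+1}=(C_k+1)M(z^{k+1})/(M(z^{k+1})+1)$.

From Step 2 we use only that $\underline\rho:=\min\{\lambda,p_{\min}\}\le\rho_k<1$.

**Assumption 3.2.** Some iterate satisfies $F(\xi^k)\in\operatorname{range}G$.

This is the linear condition $A\xi^k-a\in\operatorname{range}G$, and it imposes no sign restriction. It holds if $F(\xi^0)=0$. By the Newton equation, it also holds after any full step, and it persists once it holds.

### 3.3. Well-definedness and basic estimates

Write $M_k=M(z^k)$ and $\varepsilon_k=\|H(z^k)\|$. The next lemma combines Theorems 3.3 and 4.1 of [2] with the extension stated after its Theorem 4.2.

**Lemma 3.2** ([2]). *Under the rank–monotonicity condition, NBB is well defined and*
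$$0<\beta_k\le\mu_k,\qquad \mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\beta_k,\qquad M_{k+1}\le C_{k+1}\le C_k.$$
*If $\{z^k\}$ has an accumulation point, then $\varepsilon_k\to0$.*

Steps 3 and 4 also give
$$C_{k+1}\le(1+C_k)M_{k+1},\qquad C_k-C_{k+1}=\frac{C_k-M_{k+1}}{1+M_{k+1}}\ge\frac{\bar\sigma\alpha_kC_k}{1+C_0}. \tag{3.3}$$
Define
$$\hat x=x-\psi/\kappa,\qquad \hat s=s-\psi/\kappa,\qquad \theta_k=\frac{1+\beta_k}{1+\mu_k}.$$
Note that $0<\theta_k\le1$ and $1-\theta_k\le\mu_k$.

**Lemma 3.3.** *For $\mu>0$,*
$$\hat x_i\hat s_i=\frac{\zeta_i^2}{2\kappa}+\frac{\tau\psi_i^2}{2\kappa^2},\qquad \min\{\hat x_i,\hat s_i\}\ge\frac{\zeta_i^2}{4\varrho_i}>0. \tag{3.4}$$
*The iterates satisfy*
$$\psi'(z^k)\Delta z^k=-\theta_k\psi^k,\qquad \psi_i^{k+1}\le(1-\alpha_k\theta_k)\psi_i^k+K\alpha_k^2/\varrho_i^k. \tag{3.5}$$

*Proof.* Squaring $\varrho=x+s-\psi$ gives the product formula. Next,
$$\kappa\hat x_i=\varrho_i-(s_i-(1-\tau)x_i),\qquad \varrho_i^2=(s_i-(1-\tau)x_i)^2+\tau\kappa x_i^2+\zeta_i^2.$$
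Hence $0<\kappa\hat x_i<2\varrho_i$, and the same holds for $\hat s_i$. With the product formula, this proves (3.4).

The last Newton block reads $(1+\mu)\psi'\Delta z+\psi\Delta\mu=-(1+\mu)\psi$, where $\Delta\mu=\beta-\mu$. This is the equality in (3.5).

The function $\psi_i$ is concave in $(x_i,s_i,\zeta_i)$, and its derivative in $\zeta_i$ is $-\zeta_i/\varrho_i$. Since $\zeta_i$ is smooth on $[0,\mu_0]$, we have $\zeta_i(\mu+\alpha\Delta\mu)=\zeta_i+\alpha\zeta_i'\Delta\mu+O(\alpha^2)$. The tangent inequality for $\psi_i$ now gives the inequality in (3.5). □

**Lemma 3.4.** *Suppose $l_k,l_k'\ge0$ and $l_{k+1}\le(1-\alpha_k)l_k+\alpha_kl_k'$. Then*
$$\frac{l_{k+1}^2}{\mu_{k+1}}\le(1-\alpha_k)\frac{l_k^2}{\mu_k}+\alpha_k\frac{(l_k')^2}{\beta_k}. \tag{3.6}$$
*If $\mu_k\to0$ and $(l_k')^2/\beta_k\to0$, then $l_k^2/\mu_k\to0$.*

*Proof.* Inequality (3.6) follows from convexity of $(l,\mu)\mapsto l^2/\mu$. If $\mu_k\to0$, then $\mu_{k+1}\ge(1-\alpha_k)\mu_k$ forces $\sum\alpha_k=\infty$. For each $t>0$, the positive part of $l_k^2/\mu_k-t$ is eventually multiplied by at most $1-\alpha_k$ at every step. It therefore tends to zero. □

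## 4. Convergence analysis

Assumptions 3.1 and 3.2 are in force throughout this section. For large $k$ we can write $F(\xi^k)=Gr^k$ with $r^k=O(\varepsilon_k)$.

### 4.1. Global convergence

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold and $\tau\in[0,2)$. If the WCP is feasible, then $\|H(z^k)\|\to0$, and every accumulation point is a zero of $H$.*

*Proof.* Suppose that $\varepsilon_k\not\to0$. Then $C_k$ and $\mu_k$ are bounded away from zero, and (3.3) gives $\sum\alpha_k<\infty$. By Lemma 3.2, $t_k:=\|\xi^k\|\to\infty$.

Take a subsequence along which $\xi^k/t_k\to d\neq0$. The vectors $\psi^k$ and $\hat x^k\circ\hat s^k$ are bounded. Hence
$$d_x,d_s\ge0,\qquad d_x\circ d_s=0,\qquad \langle x^k,s^k\rangle=O(t_k).$$
Let $\bar\xi$ be feasible, and put $\Delta g^k=g(E\xi^k)-g(E\bar\xi)$. Then $A(\xi^k-\bar\xi)+G(\Delta g^k-r^k)=0$, so (3.1) gives
$$\langle\Delta g^k,E(\xi^k-\bar\xi)\rangle\le Kt_k.$$
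Strong monotonicity yields $E\xi^k=O(\sqrt{t_k})$. By Lemma 2.2, $\limsup\|\Delta g^k\|/t_k\le K/R$ for every $R>0$. Thus $Ed=0$ and $Ad=0$.

By Lemma 3.1, $(d_x,d_s)\ne0$, and for all large $k$,
$$\langle d_s,x^k\rangle+\langle d_x,s^k\rangle=c_0:=\langle d_s,\bar x\rangle+\langle d_x,\bar s\rangle\ge0.$$
Define
$$\Gamma_k=\langle d_s,\hat x^k\rangle+\langle d_x,\hat s^k\rangle=c_0-\langle d_x+d_s,\psi^k\rangle/\kappa>0.$$
Along the subsequence, $(d_x)_i>0$ implies $\hat x_i^k\to\infty$, and hence $\hat s_i^k\to0$. The same holds with $x$ and $s$ exchanged. Thus $\Gamma_k\to0$ along the subsequence.

On the other hand, (3.4) gives $1/\varrho_i^k\le K\min\{\hat x_i^k,\hat s_i^k\}$. By (3.5),
$$\Gamma_{k+1}\ge(1-\alpha_k\theta_k-K\alpha_k^2)\Gamma_k+\alpha_k\theta_kc_0.$$
Since $c_0\ge0$ and $\sum\alpha_k<\infty$, we obtain $\liminf\Gamma_k>0$, a contradiction. The last assertion follows from continuity of $H$. □

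Suppose now that $\mathcal S\ne\emptyset$, and fix $\xi^*\in\mathcal S$. Define
$$\ell(\xi)=\|(E\xi-E\xi^*,\ \xi_W-\xi_W^*)\|,\qquad \mathcal A=\{\xi:A\xi=A\xi^*,\ \ell(\xi)=0\}.$$
The function $\ell$ is convex, and $\mathcal A$ is an affine space.

**Lemma 4.1** (Error bound). *If $\mathcal S\neq\emptyset$, then*
$$\mathcal S=\{\xi\in\mathcal A:x_N,s_N\ge0,\ x_N\circ s_N=0\}. \tag{4.1}$$
*There are $K,\bar\varepsilon>0$ such that every $z$ with $\mu>0$ and $\|H(z)\|\le\bar\varepsilon$ satisfies*
$$\ell(\xi)+\operatorname{dist}(\xi,\mathcal S)\le K\|H(z)\|.$$

*Proof.* For $\xi\in\mathcal S$, every product $(x_i-x_i^*)(s_i-s_i^*)$ is nonpositive. For $i\in W$ it is negative unless the two pairs coincide. By (3.1), the sum of the products is at least $c\|E(\xi-\xi^*)\|^2$. Hence $\ell(\xi)=0$, and (4.1) follows.

Let $\varepsilon=\|H(z)\|$ be small. Define $\check\xi=(\check x,\check s,y)$ by
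$$\check x,\check s\ge0,\qquad \check x-\check s=x-s,\qquad \check x\circ\check s=w.$$
Since $\hat x-\hat s=x-s$, we have $|\check x_i-\hat x_i|\le|\sqrt{w_i}-\sqrt{\hat x_i\hat s_i}|$. This is $O(\varepsilon)$ by (3.4), so $\check\xi=\xi+O(\varepsilon)$.

Put $v=E\xi$ and $v^*=E\xi^*$. Apply Lemma 2.1 to
$$q\mapsto\{(\xi',p):A\xi'-a+Gp=q,\ x_N',s_N'\ge0,\ x_N'\circ s_N'=0\}.$$
The pair $(\check\xi,g(v))$ belongs to its value at some $q=O(\varepsilon)$. It is therefore within $O(\varepsilon)$ of a pair $(\xi',p)$ in the value at $0$.

Apply (3.1) to $(\xi'-\xi^*,p-g(v^*))$. The products indexed by $N$ are nonpositive, so
$$J:=\langle g(v)-g(v^*),v-v^*\rangle-\sum_{i\in W}(\check x_i-x_i^*)(\check s_i-s_i^*)\le K\varepsilon(\Delta+\varepsilon),$$
where $\Delta=\|v-v^*\|+\|g(v)-g(v^*)\|+\|\check\xi_W-\xi_W^*\|$.

Each term of $J$ is at least $c\min\{\Delta',\Delta'^2\}$, where $\Delta'$ is the corresponding part of $\Delta$:

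- For the first term with $\|v-v^*\|\le1$, use strong monotonicity and local Lipschitz continuity.
- For the first term with $\|v-v^*\|\ge1$, use strong monotonicity and Lemma 2.2 with $R=1$.
- For $i\in W$, write $(\check x_i,\check s_i)=(tx_i^*,s_i^*/t)$, with $t\ge1$ by symmetry. The term equals $w_i(t-1)^2/t$, and $\Delta'=O(t-1)$.

Thus $c\min\{\Delta,\Delta^2\}\le K\varepsilon(\Delta+\varepsilon)$, which gives $\Delta=O(\varepsilon)$ for small $\varepsilon$.

Consequently $\ell(\xi)=O(\varepsilon)$, and $\check\xi$ satisfies the equations of $\mathcal A$ up to $O(\varepsilon)$. Apply Lemma 2.1 to the system (4.1), with the right-hand sides of these equations as parameters. This gives $\operatorname{dist}(\xi,\mathcal S)=O(\varepsilon)$. □

### 4.2. Linear convergence

For the rest of Section 4, let $\tau=0$ and $\mathcal S\ne\emptyset$. Estimates refer to large $k$, and we often omit this index.

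Write $\ell=\ell(\xi^k)$ and $\eta=\ell^2+\mu\varepsilon$. Theorem 4.1, Lemma 4.1 and (3.3) give
$$\beta\le\mu\le\varepsilon\to0,\qquad \tfrac\gamma2\varepsilon^2\le\beta\le\gamma\varepsilon^2,\qquad \ell=O(\varepsilon),\qquad \mu^2\le\eta=O(\beta). \tag{4.2}$$

The inverse Newton matrices may be unbounded, so we measure the step relative to $\hat x$ and $\hat s$. With $u=x-s$,
$$\hat x=\tfrac12(\varrho+u),\qquad \hat s=\tfrac12(\varrho-u),\qquad \hat x\circ\hat s=\tfrac14\zeta^2.$$
Direct calculation gives
$$\varrho_i\psi_i=2\hat s_ix_i+2\hat x_is_i-\zeta_i^2,\qquad \varrho_i\psi_i'\Delta z=2\hat s_i\Delta x_i+2\hat x_i\Delta s_i-\zeta_i\zeta_i'\Delta\mu. \tag{4.3}$$

Put $\xi^\sharp=\xi+\Delta\xi/\theta$ and $\ell^\sharp=\ell(\xi^\sharp)$. By (3.5) and (4.3), there is a vector $\chi$ such that
$$x_i^\sharp=(b_i+\chi_i)\hat x_i,\qquad s_i^\sharp=(b_i-\chi_i)\hat s_i,\qquad b_i=1+\frac{\zeta_i'\Delta\mu}{\theta\zeta_i}. \tag{4.4}$$
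For $i\in W$ we have $b_i=1+\mu-\beta+O(\mu^2)$. For $i\in N$,
$$b_i=b:=\frac{\beta}{\theta\mu}\in(0,1],\qquad \hat x_i\hat s_i=\omega:=\frac{\mu^2}{2(1+\mu)^2}.$$

**Lemma 4.2.** *For $\bar\xi\in\mathcal A$, let $\Sigma(\bar\xi)=\sum_{i\in N}(x_i^\sharp-\bar x_i)(s_i^\sharp-\bar s_i)$. Then, with constants independent of $\bar\xi$,*
$$\frac{\Sigma(\bar\xi)}{\omega}\ge-2\|w\|_1b^2-\frac{Kb\eta}{\mu},\qquad \Sigma(\bar\xi)\ge c(\ell^\sharp)^2-K\beta^2. \tag{4.5}$$
*Moreover, $A\xi^\sharp-A\xi^*=O(\ell^\sharp+\beta)$.*

*Proof.* Put $v=E\xi$, $v^\sharp=E\xi^\sharp$ and $v^*=E\xi^*$. The Newton equation gives $A\xi^\sharp-a+Gp^\sharp=0$, where
$$p^\sharp=g(v)+g'(v)(v^\sharp-v)+(\theta^{-1}-1)r=g(v^*)+g'(v)(v^\sharp-v^*)+O(\eta).$$
This proves the last assertion. By (3.1) and strong monotonicity,
$$\langle x^\sharp-\bar x,s^\sharp-\bar s\rangle\ge c\|v^\sharp-v^*\|^2-K\eta^2. \tag{4.6}$$

Let $i\in W$. The ratios $x_i^*/\hat x_i$ and $s_i^*/\hat s_i$ are $1+O(\ell+\mu)$, and their product is $(1+\mu)^2+O(\mu^2)$. The identity $t+t'=2\sqrt{tt'}+(\sqrt t-\sqrt{t'})^2$ shows that their sum is $2(1+\mu)+O(\eta)$.

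Put $U_i=(x_i^\sharp-x_i^*)/\hat x_i$ and $V_i=(s_i^\sharp-s_i^*)/\hat s_i$. By (4.4), $U_i+V_i=-2\beta+O(\eta)$. Since $\hat x_i\hat s_i=w_i+O(\mu)$, (4.2) yields
$$(x_i^\sharp-x_i^*)(s_i^\sharp-s_i^*)\le w_i\beta^2+K\eta\beta-c(U_i-V_i)^2.$$
Subtracting these terms from (4.6), we obtain
$$\Sigma(\bar\xi)\ge c\Big(\|v^\sharp-v^*\|^2+\sum_{i\in W}(U_i-V_i)^2\Big)-\|w\|_1\beta^2-K\eta\beta.$$
The first inequality in (4.5) follows from $\beta^2/\omega=2b^2(1+\beta)^2$, $\beta/\omega=O(b/\mu)$ and $\beta\le\eta/\mu$. The second follows because $(\ell^\sharp)^2$ is at most $K\beta^2$ plus a constant times the bracket. □

Call a subsequence *sorted* if $N$ splits into sets $Z$ and $I$ as follows:

- For $i\in Z$, $\varrho_i\to0$.
- For $i\in I$, $\liminf\varrho_i>0$ and $u_i$ eventually has constant sign.

Every subsequence contains a sorted one. The assumptions and estimates above are unaffected by exchanging the names of $x_i$ and $s_i$. On a sorted subsequence we may therefore suppose that $\hat x_i\ge c$ and $\hat s_i=O(\mu^2)$ for $i\in I$. Define
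$$\delta=\|\varrho_Z\|,\qquad \mathcal F=\{\xi\in\mathcal A:\xi_Z=0,\ s_I=0\},\qquad D=\operatorname{dist}(\xi^\sharp,\mathcal F).$$

**Lemma 4.3.** *Along a sorted subsequence, $\mathcal F\ne\emptyset$, $\operatorname{dist}(\xi,\mathcal F)=O(\varepsilon+\delta)$, and*
$$\|\chi_N\|_\infty\le\tfrac12+\sqrt{\Lambda^2+K\eta/\mu}+o(1), \tag{4.7}$$
$$\|\chi_Z\|^2\le\Lambda^2b^2+K(b\eta/\mu+D),\qquad (\ell^\sharp)^2\le K(\beta^2+\mu^2D), \tag{4.8}$$
$$D\le K(\beta+b\delta+\delta^2). \tag{4.9}$$

*Proof.* The point $\xi$ satisfies the linear equations defining $\mathcal F$ up to $O(\varepsilon+\delta)$. This proves the first two claims.

Let $\bar\xi$ be the projection of $\xi$ onto $\mathcal F$, and put $\pi_i=\bar x_i/\hat x_i$. Then $\pi_i=0$ on $Z$ and $\pi_i\to1$ on $I$. By (4.4),
$$\Sigma(\bar\xi)/\omega=\sum_{i\in N}\big[(b-\pi_i/2)^2-(\chi_i-\pi_i/2)^2\big].$$
Since $|b-\pi_i/2|\le1$, (4.5) gives (4.7). As $\eta/\mu=O(b)$, the vector $\chi_N$ is bounded. Hence $s_I^\sharp=O(\mu^2)$.

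Now let $\bar\xi$ be the projection of $\xi^\sharp$ onto $\mathcal F$. Then
$$\Sigma(\bar\xi)\le\omega(nb^2-\|\chi_Z\|^2)+K\mu^2D,$$
and (4.5) gives (4.8).

Finally, evaluate the equations of $\mathcal F$ at $\xi^\sharp$ and use (4.8):
$$D\le K\big(\ell^\sharp+\beta+(b+\|\chi_Z\|)\delta\big)\le K\big(\beta+b\delta+(\mu+\delta)\sqrt D\big).$$
Since $\mu^2=O(\beta)$, this implies (4.9). □

The next result shows that the Newton model is asymptotically exact on an interval of step lengths that does not depend on $F$. It does not require $\Delta z^k\to0$.

**Proposition 4.1.** *Put $\bar\alpha=1/(\Lambda+2)$. Along the whole sequence, $\eta/\mu\to0$ and*
$$\max_{0\le\alpha\le\bar\alpha}\|H(z^k+\alpha\Delta z^k)-(1-\alpha)H(z^k)\|=o(\varepsilon_k). \tag{4.10}$$

*Proof.* By (4.8) and (4.9), $\ell^\sharp=o(\varepsilon)$ on every sorted subsequence, and hence on the whole sequence. Since $\xi+\Delta\xi=(1-\theta)\xi+\theta\xi^\sharp$, convexity gives
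$$\ell_{k+1}\le(1-\alpha_k)\ell_k+\alpha_k(\mu_k\ell_k+\ell_k^\sharp).$$
The last bracket is $o(\sqrt{\beta_k})$. Lemma 3.4 therefore gives $\ell^2/\mu\to0$, so $\eta/\mu\to0$.

It suffices to prove (4.10) on a sorted subsequence. Let $0\le\alpha\le\bar\alpha$, and put
$$t=\alpha\theta,\qquad X=(1-t)\hat x+tx^\sharp,\qquad Y=(1-t)\hat s+ts^\sharp.$$
On $N$, (4.7) gives $|\chi_i|\le\Lambda+\frac12+o(1)$. On $W$, we have $\chi_i=x_i^\sharp/\hat x_i-b_i=O(\varepsilon)$. Consequently $X\ge c\hat x$ and $Y\ge c\hat s$, uniformly in $\alpha$.

Write $\zeta^+=\zeta(\mu+\alpha\Delta\mu)$. Since $x=\hat x+\psi/2$ and $s=\hat s+\psi/2$,
$$\psi(z+\alpha\Delta z)=(1-t)\psi+R,\qquad R=X+Y-\sqrt{(X-Y)^2+(\zeta^+)^2}.$$
By (4.4),
$$4X_iY_i=\zeta_i^2\big[(1-t+tb_i)^2-t^2\chi_i^2\big],\qquad (1-t+tb_i)\zeta_i=\zeta_i+\alpha\zeta_i'\Delta\mu=\zeta_i^++O(\mu^2).$$
Using $X_i+Y_i\ge c\varrho_i\ge c\zeta_i$, we obtain
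$$|R_i|\le\frac{|4X_iY_i-(\zeta_i^+)^2|}{X_i+Y_i}\le K\Big(\mu^2+\frac{\zeta_i^2\chi_i^2}{\varrho_i}\Big).$$
The last fraction is $O(\varepsilon^2)$ on $W$ and $O(\mu^2)$ on $I$. On $Z$, (4.8) bounds it by
$$K\mu\chi_i^2\le K\mu(b^2+o(1))=O(\beta)+o(\mu).$$
Thus $R=o(\varepsilon)$.

Also $E\Delta\xi=O(\varepsilon)$, so $F(\xi+\alpha\Delta\xi)=(1-\alpha)F(\xi)+O(\varepsilon^2)$. The first component satisfies $\mu+\alpha\Delta\mu=(1-\alpha)\mu+O(\varepsilon^2)$. The factors $1+\mu$ and $\theta$ contribute only $O(\varepsilon^2)$, and (4.10) follows. □

**Theorem 4.2** (Linear convergence under solvability). *Suppose Assumptions 3.1 and 3.2 hold, $\tau=0$ and $\mathcal S\ne\emptyset$. Put*
$$\underline\alpha=\min\Big\{p_{\min},\ \frac{\lambda}{2+\sqrt{n+2\|w\|_1}}\Big\}.$$
*Then $\alpha_k\ge\underline\alpha$ for all large $k$, and*
$$\limsup_{k\to\infty}\frac{\|H(z^{k+1})\|}{\|H(z^k)\|}\le\sqrt{1-\bar\sigma\underline\alpha}<1.$$
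*Moreover, $\operatorname{dist}(\xi^k,\mathcal S)=O(\|H(z^k)\|)$. Each sufficiently late iteration rejects at most $1+\lceil\log(\Lambda+2)/\log(1/\lambda)\rceil$ trials.*

*Proof.* By (4.10), uniformly for $\alpha\in[\underline\alpha,\bar\alpha]$,
$$M(z^k+\alpha\Delta z^k)\le\big((1-\alpha)^2+o(1)\big)C_k.$$
Since $\bar\sigma<1$, all these step lengths satisfy (3.2) for large $k$.

The first trial $\rho_k\lambda^j$ not exceeding $\bar\alpha$ is at least $\min\{\underline\rho,\lambda\bar\alpha\}=\underline\alpha$. The search therefore stops at this trial or earlier. This proves the step bound and the trial count.

Finally, $M_{k+1}\le(1-\bar\sigma\underline\alpha)C_k$, and $C_k/M_k\to1$ by (3.3). The distance estimate is Lemma 4.1. □

### 4.3. Whole-sequence convergence

Put $\vartheta=1-\bar\sigma$. When $\gamma\le1/\sqrt2$, every $\vartheta\in(0,1)$ results from an admissible $\sigma$. The conditions on $\vartheta$ below can thus be met knowing only $n$ and $w$.

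**Lemma 4.4.** *We have $\limsup b\le\vartheta$. For $i\in N$,*
$$\varrho_i^{k+1}\le\big[1-\alpha_k\theta_k(1-b-|\chi_i|)\big]\varrho_i^k. \tag{4.11}$$

*Proof.* By (3.2) and (3.3), $\beta_{k+1}\le(1+C_k)(1-\alpha_k+\alpha_k\vartheta)\beta_k$. Hence $Q_k=\mu_k/\beta_k$ satisfies
$$(1+C_k)Q_{k+1}\ge(1-t_k)Q_k+\frac{t_k}{\vartheta},\qquad t_k=\frac{\alpha_k\vartheta}{1-\alpha_k+\alpha_k\vartheta}\in[\vartheta\underline\alpha,1].$$
For $f_k=\max\{0,\vartheta^{-1}-Q_k\}$, it follows that $f_{k+1}\le(1-\vartheta\underline\alpha)f_k+C_k/\vartheta$. Thus $f_k\to0$. The first claim follows from $b=1/(\theta_kQ_k)$.

Put $t=\alpha_k\theta_k$. By (4.4) and concavity of $\mu/(1+\mu)$,
$$u_i^{k+1}=(1-t+tb)u_i+t\chi_i\varrho_i,\qquad 0<\zeta_i(\mu_{k+1})\le(1-t+tb)\zeta_i.$$
The triangle inequality for $\varrho_i=\|(u_i,\zeta_i)\|$ gives (4.11). □

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, suppose that*
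$$(1-\bar\sigma)(1+\Lambda)<1.$$
*Then $\{z^k\}$ converges R-linearly to a point $(0,\bar\xi)$ with $\bar\xi\in\mathcal S$.*

*Proof.* We first show that the whole sequence is sorted. Choose a sorted subsequence for which $|Z|$ is maximal, and define $\delta_k=\|\varrho_Z^k\|$ for all $k$.

By maximality, every subsequence with $\delta_k\to0$ has $\liminf\varrho_i^k>0$ for $i\in I$. It therefore contains a sorted subsequence with the same $Z$. On that subsequence, (4.8), Proposition 4.1 and Lemma 4.4 give
$$\limsup(b+\|\chi_Z\|)\le(1+\Lambda)\vartheta<1.$$
Put $q=1-\frac12\underline\alpha(1-(1+\Lambda)\vartheta)$. There are $k_0$ and $\bar\delta>0$ such that
$$k\ge k_0,\quad \delta_k\le\bar\delta\quad\Longrightarrow\quad\delta_{k+1}\le q\delta_k.$$
Otherwise, a violating subsequence with $\delta_k\to0$ would contradict (4.11).

Since $\liminf\delta_k=0$, the whole sequence $\delta_k$ tends to zero geometrically. By maximality, $\liminf\varrho_i^k>0$ for $i\in I$.

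Let $i\in I$. If $u_i^k>0$, then $s_i^k$ and $s_i^\sharp$ are $o(1)$, and hence so is $s_i^{k+1}$. This excludes $u_i^{k+1}\le0$ for large $k$. The other sign is symmetric, so the whole sequence is sorted.

It remains to control $x_I$. The sequence $h_k=\varepsilon_k+\delta_k$ tends to zero geometrically, and both $\xi$ and $\xi^\sharp$ are within $O(h_k)$ of $\mathcal F$. Let $\mathcal V$ consist of the $x_I$-blocks of the directions parallel to $\mathcal F$. These directions satisfy the hypotheses of Lemma 3.1, which gives $s_I^\sharp\perp\mathcal V$.

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{diag}(\hat x_I^k)^{-1}\mathcal V$, and put $f=x_I^\sharp/\hat x_I-\mathbf 1$. By (4.4),
$$s_I^\sharp=\omega\big((2b-1)\mathbf 1-f\big)/\hat x_I.$$
Thus $\Pi_kf=-(1-2b)\Pi_k\mathbf 1$. Also $f=\Pi_kf+O(h_k)$, because $x_I^\sharp-\hat x_I$ is within $O(h_k)$ of $\mathcal V$ and $\hat x_I\ge c\mathbf 1$. Consequently,
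$$\hat x_I^{k+1}/\hat x_I^k=\mathbf 1-\alpha_k\theta_k(1-2b)\Pi_k\mathbf 1+O(h_k). \tag{4.12}$$

Let $\Phi_k=\sum_{i\in I}\log\hat x_i^k$. Since $\limsup b\le\vartheta<\frac12$, the inequality $\log t\le t-1$ gives
$$\Phi_{k+1}\le\Phi_k-c\|\Pi_k\mathbf 1\|^2+Kh_k. \tag{4.13}$$
Each term of $\Phi_k$ is bounded below. Hence $\Phi_k$ converges to some $\Phi_\infty$, the vectors $\hat x_I^k$ are bounded, and $\Pi_k\mathbf 1\to0$. By the injectivity in Lemma 3.1, $\{\xi^k\}$ is bounded.

Every accumulation point $\bar\xi$ lies in $\mathcal F$, has $\bar x_I>0$, and satisfies $\mathbf 1/\bar x_I\perp\mathcal V$. It therefore maximizes $\sum_{i\in I}\log x_i$ over $\{\xi\in\mathcal F:x_I>0\}$. This maximizer is unique, by strict concavity and Lemma 3.1. Thus $\xi^k\to\bar\xi\in\mathcal S$.

Finally, concavity gives
$$\Phi_k-\Phi_\infty\le\langle\mathbf 1/\bar x_I,\hat x_I^k-\bar x_I\rangle=O(h_k).$$
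Summing (4.13) from $k$ onward yields $\|\Pi_k\mathbf 1\|^2\le K\sum_{j\ge k}h_j$. By (4.12), $\hat x_I^k$ converges R-linearly. Since $x_I$ determines a point of $\mathcal F$ and $\operatorname{dist}(\xi^k,\mathcal F)=O(h_k)$, so does $z^k$. □

### 4.4. Local R-quadratic convergence

**Theorem 4.4.** *Under the hypotheses of Theorem 4.2, suppose that $\mathcal S=\{\xi^*\}$ and*
$$(1-\bar\sigma)(1+\Lambda)^2<1.$$
*Put $z^*=(0,\xi^*)$. Then $\alpha_k=1$ for all large $k$, and $\|z^k-z^*\|=O(q^{2^k})$ for some $q\in(0,1)$. Moreover, for every $p\in(1,2)$,*
$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^p).$$

*Proof.* By Lemma 4.1 and local Lipschitz continuity of $H$, the quantities $\|z^k-z^*\|$ and $\varepsilon_k$ are comparable. The whole sequence is sorted, with $Z=\{i:x_i^*=s_i^*=0\}$ and $\delta=O(\varepsilon)$. Every point of $\mathcal F$ near $\xi^*$ is a solution, so $\mathcal F=\{\xi^*\}$.

Since $\delta^2=O(\beta)$, (4.9) gives $D\le K(\beta+b\delta)$. Hence
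$$\|z+\Delta z-z^*\|\le\beta+\mu\|\xi-\xi^*\|+D\le K(\beta+b\delta). \tag{4.14}$$

We show that $b\to0$. By (4.11),
$$\delta_{k+1}\le(1-\alpha_k)\delta_k+\alpha_k\delta_k',\qquad \delta'=(\mu+b+\|\chi_Z\|)\delta.$$
We have $\mu^2=o(b)$ and $D=o(b)$, so (4.8) gives $\|\chi_Z\|^2\le\Lambda^2b^2+o(b)$. Using $\beta=\theta b\mu$, we obtain
$$\frac{(\delta')^2}{\beta}\le\big[(1+\Lambda)^2b+o(1)\big]\frac{\delta^2}{\mu}.$$
By Lemma 4.4, the upper limit of the bracket is less than $1$. Inequality (3.6) and $\alpha_k\ge\underline\alpha$ therefore give $\delta^2/\mu\to0$.

By (4.14),
$$\|z+\Delta z-z^*\|^2/\beta\le K(\beta+\delta^2/\mu)\to0.$$
Lemma 3.4, applied to $l_k=\|z^k-z^*\|$, gives $\varepsilon^2/\mu\to0$. Thus $b\to0$.

The right side of (4.14) is now $o(\varepsilon)$. Hence full steps are eventually accepted, and $\varepsilon_{k+1}=o(\varepsilon_k)$. For full steps $\mu_{k+1}=\beta_k$, and (4.14) gives
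$$\frac{\varepsilon_{k+1}}{\mu_{k+1}}\le K\Big(1+\frac{\delta_k}{\mu_k}\Big)\le K\frac{\varepsilon_k}{\mu_k}.$$
Consequently, there is $K_0>1$ such that $\varepsilon_{k+1}\le K_0^k\varepsilon_k^2$ for large $k$.

The numbers $f_k=K_0^{k+1}\varepsilon_k$ satisfy $f_{k+1}\le f_k^2$, and they tend to zero by superlinear convergence. Thus $\varepsilon_k=O(q^{2^k})$ for some $q\in(0,1)$. In particular $K_0^k\varepsilon_k^{2-p}\to0$, which proves the last assertion. □

## 5. Examples

The following examples show that three of the restrictions cannot be omitted. All use $\tau=0$.

### 5.1. Linear convergence to a unique solution

**Example 5.1.** Take $n=80$, $m=0$, $w=0$ and $F=Bx-s$. Label three indices by $\mathbb Z_3$, and let $J$ contain the other $77$. With $S=\sum_{j\in J}x_j$, define
$$(Bx)_i=x_{i-1}-x_{i+1}+S\quad(i\in\mathbb Z_3),\qquad (Bx)_j=S-x_0-x_1-x_2\quad(j\in J).$$
Then $x^\top Bx=S^2$, so Assumption 3.1 holds. A solution has $S=0$, and $(Bx)_j\ge0$ then forces $x=0$.

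Take $\sigma=0.2$ and $\mu_0=\gamma$, with $\gamma$ sufficiently small. *There is a starting point with $F(\xi^0)=0$ for which $M_{k+1}\ge M_k/20$ for all $k$.*

*Proof.* Let $e_k$ be the unit vector with index $k$ modulo $3$, and put $q_k=\beta_k/\mu_k$. Start from $x^0=-r_0e_0$ and $s^0=Bx^0$, with $r_0>0$. As $r_0$ varies, $q_0=\min\{1,M_0\}$ takes every value in $[1/8,2/5]$. All constants below are absolute.

Suppose that $q_0,\dots,q_k\in[1/8,2/5]$, and that
$$\|x^k/r+e_k\|\le\sqrt\gamma\quad\text{for some }r>0. \tag{5.1}$$
By (3.3), $M_k\le C_k\le1.4M_k$. Thus $\mu_k\le12\gamma M_k\le K\gamma(\mu_k+r)$, so $\mu_k=O(\gamma r)$.

The vector $-Be_k$ has entry $0$ at $k$, entry $-1$ at $k+1$, and entry $1$ elsewhere. Hence $M_k=4r^2(1+O(\sqrt\gamma))$. Also, $\hat x_{k+1}$ and all $\hat s_i$ with $i\ne k+1$ equal $r(1+O(\sqrt\gamma))$. Their partners are $O(\gamma^2r)$.

The inequality $\langle x^\sharp,s^\sharp\rangle\ge0$ gives $\|\chi\|\le\sqrt n\,b$. With $f=-Be_{k+1}$, (4.4) therefore gives, for some $t=O(1)$,
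$$x^\sharp=-tre_{k+1}+O(\gamma^2r),\qquad s^\sharp=trf+O(\gamma^2r).$$
Applying (4.4) again,
$$s^\sharp_{k+1}=\frac\omega r\big(2b+t+O(\sqrt\gamma)\big),\qquad x_i^\sharp=\frac\omega r\big(2b-tf_i+O(\sqrt\gamma)\big)\quad(i\ne k+1).$$
Since $(B+B^\top)e_{k+1}=0$, we have $s^\sharp_{k+1}=\langle f,x^\sharp\rangle$. Using $\sum f_i=77$ and $\sum f_i^2=79$, we obtain $t=1.9q_k+O(\sqrt\gamma)$.

The full trial point has $x^{k+1}=-tre_{k+1}+O(\gamma r)$, so it satisfies (5.1) at index $k+1$. Moreover,
$$M_{k+1}/M_k=3.61q_k^2+O(\sqrt\gamma)\in(0.05,\,0.6).$$
It is accepted because $1-\bar\sigma>0.6$.

Now $q_{k+1}=C_{k+1}/C_k$ is within a factor $1.4$ of $M_{k+1}/M_k$. Hence $q_k=1/8$ implies $q_{k+1}<1/8$, and $q_k=2/5$ implies $q_{k+1}>2/5$.

Full-step iterates depend continuously on $r_0$. The intermediate value theorem therefore gives nested compact intervals of values of $r_0$, with $q_k$ mapping the $k$th interval onto $[1/8,2/5]$. Any common point has the required property. □

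Thus Theorem 4.2 cannot be strengthened to superlinear convergence. Theorem 4.4 needs some condition on $\sigma$.

### 5.2. Failure without Assumption 3.2

**Example 5.2.** Let $\gamma\le\mu_0/2$, $w=(1,1)$, and
$$F=(s_1+ts_2-t,\ x_2-tx_1),\qquad t>0.$$
Assumption 3.1 holds with $\nu=0$, and $x=(2/t,2)$, $s=(t/2,1/2)$ is a solution. Start from $x^0=(t^{-2},t^{-1})$ and $s^0=(1+t,0)$. *For small $t$, $F_1(\xi^k)\ge3/4$ for all $k$.*

*Proof.* Uniformly in small $t$, the value $C_0$ is bounded, and hence so is $\psi^k$. Also $x_2^k=tx_1^k$ throughout.

Put $T_k=\sum_{j<k}\alpha_j$. Suppose that $T_j\le1/4$ and $x_2^j\ge1/t$ for all $j\le k$. At each of these iterates,
$$F_1\ge\tfrac34,\qquad \mu\ge\tfrac34\mu_0,\qquad 1-\theta\ge\frac{\mu_0}{4+4\mu_0},\qquad \hat s=O(t),\qquad s=O(1).$$
With $f_i=\hat s_i\Delta x_i/\hat x_i$, (3.5) and (4.3) give $\Delta s_i+f_i=-\theta s_i+O(t)$.

Since $\Delta x_2=t\Delta x_1$ and $\hat x_1\hat s_1=\hat x_2\hat s_2$, we have $tf_2=f_1(1+O(t))$. The equation $\Delta s_1+t\Delta s_2=-F_1$ gives
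$$f_1+tf_2=(1-\theta)F_1+O(t).$$
Thus $\Delta x_2>0$ and $\Delta s_2\le-c/t$ for small $t$.

It follows that $x_2^{k+1}\ge1/t$ and $s_2^{k+1}\le-cT_{k+1}/t$. But $s_2^{k+1}>\psi_2^{k+1}/2\ge-K$. Hence $T_{k+1}\le Kt/c\le1/4$, which completes the induction. □

### 5.3. Failure without strong monotonicity of the nonlinear term

**Example 5.3.** Let $n=1$, $m=2$, $w=1$, and
$$F=\Big(x-s,\ \frac{2y_1}{\sqrt{1+y_1^2}},\ y_2\Big).$$
Let $g(y)$ consist of the last two components. Assumption 3.1 holds, except that $g'$ is positive definite without being uniformly so. The problem has a unique solution.

Take $\mu_0=\gamma$, and choose $x^0=s^0$ with $\psi(z^0)=0$. Then Assumption 3.2 holds. *For a suitable $y^0$, $|y_1^k|\to\infty$ and the residual does not tend to zero.*

*Proof.* Write $t_k=y_1^k$ and $M^*=2+\gamma^2/2$. While $C_k\ge1$, the variables $\mu,x,s$ do not change, and
$$M_k=M^*-\frac{2}{1+t_k^2}+\frac{(y_2^k)^2}{2},\qquad t_{k+1}=t_k\big(1-\alpha_k(1+t_k^2)\big).$$
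Choose $y_2^0$ with $(1-\bar\sigma)(y_2^0)^2\ge2M^*$. The first step is then full and makes $y_2=0$.

Put $\bar C=M^*+(y_2^0)^2/2$, $c_1=\underline\rho/\bar C$ and $\Gamma_k=C_k-M^*$. Choose $t_0^2\ge3/c_1$, so that $\Gamma_0\ge1$.

Suppose $\Gamma_kt_k^2\ge3/c_1$. For $k\ge1$, every trial $\alpha\le\Gamma_k/\bar C$ satisfies (3.2). Hence $\alpha_k\ge c_1\Gamma_k$, which also holds for $k=0$. Therefore $|t_{k+1}|\ge2|t_k|$ and $2/(1+t_{k+1}^2)\le\Gamma_k/2$.

Since $M_{k+1}\ge1$, the identity in (3.3) gives $\Gamma_{k+1}\ge\Gamma_k/4$. Thus $\Gamma_{k+1}t_{k+1}^2\ge3/c_1$. By induction, $C_k>M^*$ for all $k$ and $|t_k|\to\infty$. □

## 6. Conclusions and outlook

Under Assumptions 3.1 and 3.2, the unchanged NBB algorithm drives the residual to zero on every feasible problem. For $\tau=0$, it converges linearly on every solvable problem, with an asymptotic ratio bounded independently of $F$. For $\tau=0$, a sufficiently large Armijo constant also gives convergence of the whole sequence, and an R-quadratic rate under uniqueness alone.

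These results do not supersede [2] for maps outside Assumption 3.1 or for runs that violate Assumption 3.2. The linear rate is asymptotic: we do not bound the iteration at which it begins, so it is not a complexity bound like those in [1, 10]. We leave open the rate for $\tau>0$, and superlinear convergence when the solution is not unique.

## References

1. F. A. Potra, Weighted complementarity problems–a new paradigm for computing equilibria, *SIAM J. Optim.*, **22** (2012), 1634–1654.
2. T. Wu, X. Liu, A safeguarded nonmonotone Barzilai–Borwein smoothing Newton method for weighted complementarity problems: convergence analysis and numerical validation, *AIMS Math.*, **11** (2026), 33673–33726.
3. L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.*, **87** (2000), 1–35.
4. J. Tang, H. Zhang, A nonmonotone smoothing Newton algorithm for weighted complementarity problem, *J. Optim. Theory Appl.*, **189** (2021), 679–715.
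5. J. Tang, J. Zhou, The solvability of weighted complementarity problems and a smoothing Newton algorithm under the local error bound, *Optimization*, **74** (2025), 811–841.
6. D. Sun, A regularization Newton method for solving nonlinear complementarity problems, *Appl. Math. Optim.*, **40** (1999), 315–339.
7. Z. H. Huang, L. Qi, D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Math. Program.*, **99** (2004), 423–441.
8. H. Dan, N. Yamashita, M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Math. Oper. Res.*, **27** (2002). https://doi.org/10.1287/moor.27.4.743.298
9. J. Burke, S. Xu, A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem, *Math. Program.*, **87** (2000), 113–130.
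10. Y. H. Dai, R. Diao, X. W. Liu, R. J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.
11. S. Xu, J. V. Burke, A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques, *Math. Program.*, **86** (1999), 91–103.
12. M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Program.*, **44** (1989), 1–26.
13. Z. Q. Luo, P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, *SIAM J. Control Optim.*, **30** (1992), 408–425.
14. I. F. Gorodnitsky, B. D. Rao, Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm, *IEEE Trans. Signal Process.*, **45** (1997), 600–616.
15. S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Program. Stud.*, **14** (1981), 206–214.
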